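\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[sc]{mathpazo}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\var}{\mathbb{V}\mathrm{ar}}
\newcommand{\cov}{\mathbb{C}\mathrm{ov}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sQ}{\mathsf{Q}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large\textbf{EXACT VOLATILITY TAILS AND RUIN PROBABILITIES\\[1mm]
UNDER LONG MEMORY WITH LIGHT-TAILED L\'EVY NOISE}}
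\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textit{Abstract:}
The Pareto tail of the COGARCH volatility is derived from the independence of its driving increments. We determine what replaces it when these increments have memory. For an integrated moving average with negative drift, driven by a L\'evy process with exponential moments, we find the tails of the exponential functional and of the supremum up to a factor $1+o(1)$. The one-sided kernel is locally in $L^p$ for some $p>1$. It is either integrable and of order $o(1/t)$, in which case we need a Cram\'er condition and a condition of non-lattice type, or regularly varying and not integrable. In the first case, for a non-negative kernel, the Kesten--Goldie and Cram\'er--Lundberg asymptotics hold if and only if the kernel has a finite first moment. For the fractionally integrated COGARCH model with $d\in(-0.5,0)$ and under Cram\'er's condition, the power law is multiplied by $\exp\{-\sum_{1\le j<1/|d|}c_j(\log x)^{1-j|d|}\}$ with $c_1>0$, and also by a power of $\log x$ when $1/|d|$ is an integer. For fractional L\'evy processes with $d\in(0,0.5)$, exponential moments and non-zero third cumulant, the ruin probability is asymptotically equivalent to that of fractional Brownian motion with the same covariance and drift if and only if $d>1/3$.
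\end{quotation}

\section{Introduction}

Heavy tails and slowly decaying correlations are two of the best documented features of financial volatility. GARCH models explain the first of them. By the theorem of \citet{Kesten} and \citet{Goldie}, a multiplicative recursion turns light-tailed noise into a Pareto tail. The same mechanism operates in the continuous-time GARCH (COGARCH) model of \citet{KLM}, whose stationary squared volatility is distributed as a multiple of
\begin{equation}\label{V}
V=\int_0^\infty e^{A_t}\,\dd t
\end{equation}
for a L\'evy process $A$.

To capture the second feature, \citet{HKS} introduced the fractionally integrated COGARCH (FICOGARCH) model. Its squared volatility is again of the form \eqref{V}, but the increments of $A$ are now a moving average of the noise. Their covariances decay like $h^{d-1}$ with $d\in(-0.5,0)$. These authors constructed a stationary version and fitted it to exchange rates, but did not study its tail. This leaves a basic question about the whole approach: does the mechanism which generates Pareto tails survive the introduction of memory, and if not, what takes its place?

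The same question arises for
\begin{equation}\label{M}
M=\sup_{t\ge0}A_t,
\end{equation}
whose tail is a ruin probability in insurance and an overflow probability in queueing theory. We answer both questions for noise with exponential moments. The kernels we allow range from short memory, through the moderately long memory of the FICOGARCH model, to long memory in the classical sense.

\subsection{Review of tail asymptotics}

Let $A$ be a L\'evy process with $\E(e^{\kappa A_1})=1$ for some $\kappa>0$. Under the usual moment and non-lattice conditions,
\begin{equation}\label{classical}
\PP(M>u)\sim Ce^{-\kappa u}\qquad\text{and}\qquad \PP(V>x)\sim C'x^{-\kappa}.
\end{equation}
These are the Cram\'er--Lundberg and Kesten--Goldie asymptotics; see \citet{LM} for generalised Ornstein--Uhlenbeck processes. The proofs rest on renewal theory. They have been extended to Markov-dependent coefficients by \citet{Roitershtein} and \citet{Collamore}, and to Markov-modulated processes in continuous time by \citet{AB}. A moving average with a power-law kernel offers no such regeneration structure.

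For Gaussian $A$ the tail of $M$ is well understood. \citet{HP} found its exact asymptotics for fractional Brownian motion with drift, and \citet{Debicki} and \citet{Dieker} treated large classes of Gaussian processes with stationary increments. For moving averages with regularly varying noise, where a single large jump is responsible for ruin, we refer to \citet{MS}.

For light-tailed non-Gaussian noise and slowly decaying kernels, the results known to us are bounds or logarithmic asymptotics. \citet{GW} and \citet{Nyrhinen} obtain the exponent $\kappa$ from a large deviation principle, and \citet{Bremaud} shows that delays in claim settlement do not change it. \citet{BM} and \citet{GS} find the logarithmic order of ruin probabilities under long memory. Results of this kind cannot decide whether \eqref{classical} holds. Nor can they tell when a fractional L\'evy process may be replaced by fractional Brownian motion.

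\subsection{Tails in the presence of memory}

Our results are expressed through the largest one-dimensional Chernoff bound,
\begin{equation}\label{I}
e^{-I(u)},\qquad I(u)=\inf_{t>0}\,\sup_{\theta\ge0}\big\{\theta u-\log\E(e^{\theta A_t})\big\}.
\end{equation}
For integrable kernels, under the decay, Cram\'er and non-lattice type assumptions of Condition (S) below, we show that $\PP(M>u)$ and $\PP(V>e^u)$ are asymptotically equivalent to constant multiples of $e^{-I(u)}$. For regularly varying kernels which are not integrable, the two probabilities are asymptotically equivalent to each other and to $e^{-I(u)}$ times an explicit regularly varying function.

This has two main consequences. First, for non-negative kernels under Condition (S), the classical asymptotics \eqref{classical} hold exactly when the kernel has a finite first moment. Integrable covariances are therefore not enough, and the FICOGARCH tail is regularly varying but not asymptotically Pareto. Second, for a non-Gaussian fractional L\'evy process with exponential moments and Hurst index $H>1/2$, the Gaussian ruin formula is asymptotically exact if and only if $H>5/6$. The threshold drops to $3/4$ when the third cumulant vanishes.

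The proofs borrow several ideas. The combination of exponential tilting and a local limit theorem goes back to \citet{BR}, and we use the smoothing argument of \citet{Stone}. We pass from a single time point to the whole path by the likelihood ratio identity of \citet{SY}, which also underlies the representation of Pickands' constant by \citet{DY}. Conditional limit theorems for moving averages given a large deviation, with fractional Brownian motion in the limit, were obtained by \citet{CS}.

The difficulty here is that the path near its maximum depends on all of the noise which created the maximum. We do not try to separate the two. Instead we prove a local limit theorem which is uniform over a whole class of exponential tilts. As a result, the exponential moment bounds for the path remain valid when $A_t$ is restricted to a short interval, wherever that interval lies. One argument then covers all memory regimes.

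\bigskip

Section~\ref{s2} contains the general theorems, first for integrable and then for non-integrable kernels. In Section~\ref{s3} we apply them to the FICOGARCH model and to a version of it with positive fractional parameter. Section~\ref{s4} concludes. The proofs are deferred to the Appendix.

\section{Exponential functionals and suprema with memory}\label{s2}

Let $Z=(Z_t)_{t\in\R}$ be a two-sided L\'evy process with $\E(Z_1)=0$ and $\varsigma^2=\var(Z_1)>0$. Put $\psi(z)=\log\E(e^{zZ_1})$, and let $\mathcal D$ be the interior of $\{z\in\R:\psi(z)<\infty\}$. We assume throughout that $0\in\mathcal D$.

The kernel $k:\R\to\R$ vanishes on one of the two half-lines and belongs to $L^p_{\rm loc}(\R)$ for some $p\in(1,2]$. It may change sign. We write $k_+(t)=k(t)+k(-t)$ for $t>0$.

\begin{definition}\label{defA}
Let $\mu>0$, and let $k$ satisfy one of the Conditions {\rm(S)} and {\rm(L)} below. For $t\in\R$ we define
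\[
A_t=\int_\R f_t(s)\,\dd Z_s-\mu t,\qquad f_t(s)=\int_{s-t}^s k(x)\,\dd x .
\]
We take the continuous version of $A$ and define $V$, $M$ and $I$ by \eqref{V}, \eqref{M} and \eqref{I}.
\end{definition}

A kernel on the positive half-line describes a causal moving average read backwards in time, as needed for a stationary volatility or workload. A kernel on the negative half-line describes the same moving average read forwards, as needed for ruin. For $t\ge0$ we write
\[
v(t)=\var(A_t)=\varsigma^2\int_\R f_t(s)^2\,\dd s,\qquad
\Lambda(t,\theta)=\log\E(e^{\theta A_t})=\int_\R\psi(\theta f_t(s))\,\dd s-\mu\theta t .
\]

\subsection{Integrable kernels}

\noindent\textbf{Condition (S).}
\begin{enumerate}[(a)]
\item The kernel is integrable, $b=\int_\R k(x)\,\dd x>0$, and $tk_+(t)\to0$ as $t\to\infty$.
\item The function $\Psi(\theta)=\psi(b\theta)-\mu\theta$ has a zero $\kappa>0$, and the values $\kappa f_t(s)$, $t\ge0$, $s\in\R$, lie in a compact subset of $\mathcal D$.
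\item Either $|\E(e^{izZ_1})|<1$ for all real $z\neq0$, or $\int_0^\infty\big(\int_r^\infty k_+(x)\,\dd x\big)^2\dd r=\infty$.
\end{enumerate}

Part (b) is Cram\'er's condition. For $k\ge0$ its second half just says that $b\kappa\in\mathcal D$. By convexity, $m=\Psi'(\kappa)>0$.

The constants below involve the process seen from a time at which it is high. Put $\overline K(s)=\int_s^\infty k(x)\,\dd x$, and let $Z^*$ be the process with independent increments such that
\begin{equation}\label{Zstar}
\log\E\big(e^{\int h\,\dd Z^*}\big)=\int_\R\big[\psi(\kappa\overline K(s)+h(s))-\psi(\kappa\overline K(s))\big]\,\dd s
\end{equation}
for integrable $h$ with small supremum norm. Let $A^*_t=\int f_t\,\dd Z^*-\mu t$ for $t\in\R$.

\begin{theorem}\label{thmS}
Under Condition {\rm(S)}, as $u\to\infty$,
\[
\PP(M>u)\sim C_M\,e^{-I(u)}\qquad\text{and}\qquad\PP(V>e^u)\sim C_V\,e^{-I(u)},
\]
with the finite and positive constants
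\[
C_M=\frac1{\kappa m}\,\E\bigg(\frac{\sup_{t\in\R}e^{\kappa A^*_t}}{\int_\R e^{\kappa A^*_t}\dd t}\bigg),\qquad
C_V=\frac1{\kappa m}\,\E\bigg(\frac{\big(\int_\R e^{A^*_t}\dd t\big)^\kappa}{\int_\R e^{\kappa A^*_t}\dd t}\bigg).
\]
\end{theorem}

For non-negative kernels this identifies the range of validity of \eqref{classical}.

\begin{corollary}\label{corPareto}
Assume Condition {\rm(S)}.
\begin{enumerate}[(i)]
\item The tail of $V$ is regularly varying with index $-\kappa$.
\item If $\int_0^\infty t|k_+(t)|\,\dd t<\infty$, then $x^\kappa\PP(V>x)$ has a finite and positive limit.
\item If $k\ge0$ and $\int_0^\infty tk_+(t)\,\dd t=\infty$, then $x^\kappa\PP(V>x)\to0$, and
\[
-\log\big(x^\kappa\PP(V>x)\big)\asymp\int_0^\infty\min(t,\log x)\,k_+(t)\,\dd t,\qquad x\to\infty .
\]
\end{enumerate}
The same statements hold for $e^M$ in place of $V$.
\end{corollary}

Here $\asymp$ means that the ratio of the two sides stays between two positive constants.

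\subsection{Non-integrable kernels}

\noindent\textbf{Condition (L).} The function $k_+$ is regularly varying at infinity with index $d-1$ for some $d\in[0,0.5)$, and it is not integrable.

\medskip

No Cram\'er root and no non-lattice assumption are needed in this case. We put
\begin{equation}\label{scales}
H=d+\frac12,\qquad\tau_*=\frac H{\mu(1-H)},\qquad\theta_u=\frac u{(1-H)\,v(\tau_*u)},
\end{equation}
and let $\Delta_u>0$ be a solution of $\theta_u^2v(\Delta_u)=2$. With a standard two-sided fractional Brownian motion $B_H$ we define
\[
\mathcal H_{2H}=\E\bigg(\frac{\sup_{t\in\R}\exp\{\sqrt2B_H(t)-|t|^{2H}\}}{\int_\R\exp\{\sqrt2B_H(t)-|t|^{2H}\}\,\dd t}\bigg).
\]
By \citet{DY}, this is Pickands' constant.

\begin{theorem}\label{thmL}
Under Condition {\rm(L)}, as $u\to\infty$,
\[
\PP(V>e^u)\sim\PP(M>u)\sim\sqrt{\frac H{1-H}}\;\frac{\mathcal H_{2H}}{\mu\,\theta_u\Delta_u}\;e^{-I(u)} .
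\]
Moreover, $I(u)\sim u\theta_u/(2-2H)=o(u)$, so that $V$ has no finite moment of positive order.
\end{theorem}

The factor in front of $e^{-I(u)}$ depends on the noise only through its variance. For fractional Brownian motion we recover the formula of \citet{HP}. The higher cumulants enter through $I$ alone. We make this explicit for the Mandelbrot--van Ness fractional L\'evy processes of \citet{Marquardt}.

\begin{theorem}\label{thmMvN}
Let $k_+(t)=\alpha t^{d-1}/\Gamma(d)$ with $\alpha>0$ and $d\in(0,0.5)$. Let $\mathcal G^*$ be the Legendre transform of $\mathcal G(z)=\int_\R\psi(zf_1(s))\,\dd s$. For small $z>0$ there is a convergent expansion
\begin{equation}\label{ctilde}
\min_{\tau\text{ near }\tau_*}\ \tau\,\mathcal G^*\Big(z\,\frac{1+\mu\tau}{\tau^{1+d}}\Big)=\sum_{j\ge2}\tilde c_jz^j,\qquad
\tilde c_2=\frac{\mu^{2H}}{2v(1)H^{2H}(1-H)^{2-2H}},
\end{equation}
and the following holds as $u\to\infty$.
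\begin{enumerate}[(i)]
\item With a constant $C>0$ which depends only on $d$, $\mu$ and $v(1)$,
\begin{equation}\label{MvNtail}
\PP(V>e^u)\sim\PP(M>u)\sim C\,u^{-2d(1-2d)/(1+2d)}\exp\Big\{-\sum_{2\le j\le1/d}\tilde c_j\,u^{1-jd}\Big\}.
\end{equation}
\item Suppose that $Z$ is not Gaussian. Put $n=3$ if $\psi'''(0)\ne0$, and $n=4$ otherwise. Let $M^{\rm fBm}$ be the supremum obtained when $Z$ is replaced by a Brownian motion with the same variance. Then
\[
\frac{\PP(M>u)}{\PP(M^{\rm fBm}>u)}\to1\qquad\text{if and only if}\qquad d>\frac1n .
\]
For $d<1/n$ the ratio tends to $\infty$ if $\psi^{(n)}(0)>0$, and to $0$ if $\psi^{(n)}(0)<0$.
\end{enumerate}
\end{theorem}

\section{Application to the FICOGARCH process}\label{s3}

\subsection{Negative fractional parameter}

We recall the model of \citet{HKS}. Let $L$ be a two-sided L\'evy process with L\'evy measure $\nu_L$, and let $S$ be the subordinator formed by its squared jumps. For $\alpha_0,\alpha_1,\beta_1,a>0$ and $d\in(-0.5,0)$ put
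\[
S^{a,d}_t=\int_\R\big[(a+(-s)_+)^d-(a+(t-s)_+)^d\big]\,\dd S_s,\qquad X_t=\beta_1t-\alpha_1S^{a,d}_t .
\]
If $\beta_1>\alpha_1a^d\,\E(S_1)$, the stationary squared FICOGARCH$(1,d,1)$ volatility is
\begin{equation}\label{sigma}
\sigma_t^2=\alpha_0\beta_1\int_{-\infty}^te^{-(X_t-X_s)}\,\dd s,\qquad t\in\R .
\end{equation}
The process $(X_{-t})_{t\ge0}$ has the law of $(A_t)_{t\ge0}$ in Definition~\ref{defA}, with $Z_t=S_t-t\,\E(S_1)$ and
\[
k(t)=\alpha_1|d|(a+t)^{d-1}\mathbf 1_{\{t>0\}},\qquad b=\alpha_1a^d,\qquad\mu=\beta_1-b\,\E(S_1).
\]
Hence $\sigma_0^2$ has the law of $\alpha_0\beta_1V$, and
\[
\psi(z)=\int_\R(e^{zx^2}-1-zx^2)\,\nu_L(\dd x),\qquad\Psi(\theta)=\int_\R(e^{b\theta x^2}-1)\,\nu_L(\dd x)-\beta_1\theta .
\]
Write $\delta=|d|$. For integers $1\le j<1/\delta$ we define
\[
\Psi_j(\theta)=\frac{(\alpha_1\theta)^j}{j!}\bigg[\frac{(-1)^j\psi^{(j)}(b\theta)}{1-j\delta}+\psi^{(j)}(0)\int_0^\infty\big(y^{-\delta}-(1+y)^{-\delta}\big)^j\dd y\bigg].
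\]
If $N=1/\delta$ is an integer, we put
\[
\Psi_*(\theta)=\frac{(\alpha_1\theta)^N}{N!}\big[(-1)^N\psi^{(N)}(b\theta)+\psi^{(N)}(0)\big],
\]
and otherwise $\Psi_*=0$.

\begin{theorem}\label{thmFICO}
Let $d\in(-0.5,0)$ and $\beta_1>\alpha_1a^d\,\E(S_1)$. Assume that $\Psi(\kappa)=0$ for some $\kappa>0$, and that $\Psi$ is finite in a neighbourhood of $\kappa$. Put $m=\Psi'(\kappa)$. For small $z$ the function
\[
(\tau,\theta)\mapsto\theta-\tau\Psi(\theta)-\sum_{1\le j<1/\delta}\Psi_j(\theta)\,\tau^{1-j\delta}z^j
\]
has a unique critical point near $(1/m,\kappa)$, and its critical value is a convergent power series $\kappa+\sum_{j\ge1}c_jz^j$. There is a constant $C>0$ such that
\[
\PP(\sigma_0^2>x)\sim C\,x^{-\kappa}\,(\log x)^{\Psi_*(\kappa)}\exp\Big\{-\sum_{1\le j<1/\delta}c_j(\log x)^{1-j\delta}\Big\},\qquad x\to\infty .
\]
The first coefficient is
\[
c_1=\frac{\alpha_1\kappa\,\psi'(b\kappa)}{(1+d)\,m^{1+d}}>0,
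\]
and $\Psi_*(\kappa)\neq0$ if and only if $1/\delta$ is an integer.
\end{theorem}

\begin{remark}\rm
\begin{enumerate}[(a)]
\item In contrast to the Kesten--Goldie case, the moment $\E(\sigma_0^{2\kappa})$ of critical order is finite. Moreover, the one-dimensional law of the volatility determines the memory parameter, since $-\log(x^\kappa\PP(\sigma_0^2>x))\sim c_1(\log x)^{1+d}$.
\item In the empirical study of \citet{HKS}, $a=1$ and $L$ is compound Poisson with rate one and standard normal jumps. Then $\Psi(\theta)=(1-2b\theta)^{-1/2}-1-\beta_1\theta$, and the theorem applies whenever $\beta_1>b$. We find $\kappa=(1-q^2)/(2b)$, where $q\in(0,1)$ solves $q(1+q)=2b/\beta_1$. Their GBP/USD estimates $\alpha_1=0.0274$, $\beta_1=0.1099$, $d=-0.03$ give $\kappa\approx15.8$ and $c_1\approx18.8$, and the sum has $33$ terms. The term $c_1(\log x)^{0.97}$ is of the same size as $\kappa\log x$ at every level met in practice.
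\end{enumerate}
\end{remark}

\subsection{Positive fractional parameter}

For $d>0$ the Mandelbrot--van Ness kernel cannot be integrated against a subordinator, which is why \citet{HKS} work with $d<0$. However, \eqref{sigma} is positive whatever the sign of the increments of $X$, so one may compensate the subordinator. This gives long memory in the classical sense for the log-volatility, at the price of all positive moments of the volatility.

\begin{proposition}\label{propLong}
Let $d\in(0,0.5)$, $\alpha_0,\alpha_1,\beta_1>0$ and $\nu_L\ne0$, and assume that $\E(e^{zS_1})<\infty$ for some $z>0$. With $Z_t=S_t-t\,\E(S_1)$ put
\[
X_t=\beta_1t-\frac{\alpha_1}{\Gamma(d+1)}\int_\R\big[(t-s)_+^d-(-s)_+^d\big]\,\dd Z_s .
\]
Then \eqref{sigma} defines a strictly stationary process. Its tail $\PP(\sigma_0^2>e^u)$ is asymptotically equivalent to the right-hand side of \eqref{MvNtail} with $\alpha=\alpha_1$ and $\mu=\beta_1$. The variable $\log\sigma_0^2$ has moments of all orders, and
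\[
\liminf_{h\to\infty}\,h^{1-2d}\,\cov(\log\sigma_0^2,\log\sigma_h^2)>0 .
\]
\end{proposition}

\section{Conclusion and outlook}\label{s4}

For non-negative kernels under Condition (S) or (L), the tail of the volatility passes through three regimes as the memory grows. It is asymptotically Pareto when the kernel has a finite first moment. It is regularly varying but lighter than Pareto when the kernel is merely integrable, as in the FICOGARCH model. It is heavier than every power when the kernel is not integrable. In all three regimes the function $I$ determines the tail up to an explicit factor.

Our method needs exponential moments of the noise, which for the FICOGARCH model means exponential moments of the squared jumps of $L$. Under Condition (L) the relevant tilts tend to zero, so weaker moment assumptions may be enough. We have not treated rates of convergence, the tails of returns over fixed intervals, or the limit laws of sample maxima.

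\appendix

\section{Appendix}

\subsection*{Proofs of Section \ref{s2}}

We prove Theorems~\ref{thmS} and~\ref{thmL} together. Under (L) we use \eqref{scales} and put $\omega=\mu\sqrt{(1-H)/H}$. Under (S) we put
\[
H=\tfrac12,\qquad\tau_*=1/m,\qquad\theta_u=\kappa,\qquad\Delta_u=1,\qquad\omega=m .
\]
The level $u$ is always large. The letters $c$ and $C$ denote positive constants which may change from line to line and do not depend on $u$ or on time points. Integrals without limits are over $\R$. We write $\gamma=1-1/p\le1/2$ and
\[
R(t)=\int k(t+r)k(r)\,\dd r,\qquad\bar R(t)=\int|k(t+r)k(r)|\,\dd r .
\]
Then $v(t)=2\varsigma^2\int_0^t(t-s)R(s)\,\dd s$. We also note that $f_{t+r}-f_t=f_r(\cdot-t)$.

\begin{lemma}\label{lemK}
\begin{enumerate}[(i)]
\item The function $v$ is regularly varying with index $2H$, and $v(x)/x\le Cv(y)/y$ for $1\le x\le y$. Under {\rm(S)}, $v(t)\sim\varsigma^2b^2t$ and $t\bar R(t)\to0$. Under {\rm(L)}, $v(t)/t\to\infty$, $\bar R(t)\sim R(t)$, $tv'(t)/v(t)\to2H$ and $t^2v''(t)/v(t)\to2H(2H-1)$.
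\item For $0\le t\le1$ we have $\|f_t\|_\infty+\|f_t\|_2\le Ct^\gamma$.
\item For $T\ge1$ and $t,r,r'\in[0,T]$,
\[
\|f_t\|_\infty\le C\sqrt{v(T)/T},\qquad\int|f_t|\,|f_r-f_{r'}|\le C|r-r'|\,v(T)/T .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Reflecting $k$ replaces $f_t$ by $f_t(t-\cdot)$ and leaves $R$, $\bar R$, $v$ and $\Lambda$ unchanged. For either orientation the integral in (iii) is at most $2|r-r'|\int_0^T\bar R$. We may therefore assume that $k$ vanishes on $(-\infty,0)$. Put $K(t)=\int_{-\infty}^tk$.

Write $k=k_1+k_2$, where $k_1\in L^p$ has compact support and $k_2\in L^2\cap L^\infty$. H\"older's and Minkowski's inequalities give (ii). The decomposition also shows that $\bar R$ is locally integrable, and that $t\mapsto k(t+\cdot)k(\cdot)$ is continuous in $L^1$ for large $t$. The function $v$ is continuous. It is positive on $(0,\infty)$, since $f_t=0$ would make $K$ periodic and hence zero.

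Under (S) we have $\int\bar R=\|k\|_1^2$, $\int R=b^2$, $\|f_t\|_\infty\le\|k\|_1$ and $\bar R(t)\le\|k\|_1\sup_{s\ge t}|k(s)|$. These facts give (i) and (iii).

Under (L) we use the uniform convergence theorem, Potter's bounds and Karamata's theorem; see \citet[Chapter~1]{BGT}. The function $K$ is regularly varying with index $d$ and eventually increasing. Moreover, $\int_0^t|k|\sim K(t)\to\infty$ and $tk(t)/K(t)\to d$. Split the integral defining $R(t)$ or $\bar R(t)$ at $r=\varepsilon t$. The two parts are
\[
k(t)K(\varepsilon t)\big(1+O(\varepsilon)+o(1)\big)\qquad\text{and}\qquad(1+o(1))\,tk(t)^2\int_\varepsilon^\infty(y+y^2)^{d-1}\dd y .
\]
Letting $\varepsilon\downarrow0$ gives $R(t)\sim\bar R(t)\sim C_dk(t)K(t)$, where $C_0=1$ and $C_d=d\int_0^\infty(y+y^2)^{d-1}\dd y$ for $d>0$. By integration, $v'(t)\sim\varsigma^2C_dK(t)^2$ and $v(t)\sim\varsigma^2C_d\,tK(t)^2/(2H)$. This proves (i), and also $\int_0^T\bar R\le Cv(T)/T$. Finally, for $t\le T$ and large $T$,
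\[
\|f_t\|_\infty\le\int_0^{2T}|k|+T\sup_{s\ge T}|k(s)|\le CK(T).\qedhere
\]
\end{proof}

By Lemma~\ref{lemK}, $\theta_u$ is bounded, and $n_u:=u\theta_u$ is regularly varying with index $2-2H>0$. Under (L), $\theta_u\to0$ and $\Delta_u\to\infty$. In both cases
\begin{equation}\label{sc}
\theta_u\asymp\frac u{v(u)},\qquad\theta_u^2v(\Delta_u)\asymp1,\qquad\Delta_u\le C\theta_u^{-2},\qquad\Delta_u\log u=o\big(\sqrt{v(u)}\big).
\end{equation}
The last relation holds because $\log\Delta_u/\log u\to(2H-1)/H<H$.

Fix compact intervals $\mathcal K_0$, $\mathcal K$ and $\varepsilon_0>0$ such that $0$ is interior to $\mathcal K_0$ and $\mathcal K_0+[-\varepsilon_0,\varepsilon_0]\subset\mathcal K\subset\mathcal D$. Under (S) we also require that $\theta f_t$ takes its values in $\mathcal K_0$ for all $t\ge0$ and $0\le\theta\le\kappa+\varepsilon_0$. On $\mathcal K$ we have $c\le\psi''\le C$ and $|\psi'(z)|\le C|z|$.

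We call $g\in L^2(\R)$ \emph{admissible} if it takes its values in $\mathcal K$. We then denote by $\PP^g$ the probability measure with density $\exp\{\int g\,\dd Z-\int\psi(g)\}$. If $g$ and $g+h$ are admissible, then
\begin{equation}\label{tilt}
\log\E^g\big(e^{\int h\,\dd Z}\big)=\int[\psi(g+h)-\psi(g)]=\int\psi'(g)h+O\Big(\int h^2\Big),
\end{equation}
and $\int\psi'(g)h$ is the mean of $\int h\,\dd Z$ under $\PP^g$. With $g=0$, Lemma~\ref{lemK}(ii) and Kolmogorov's criterion, this gives the continuous version of $A$.

The next lemma locates the saddle point in \eqref{I}. We write $I_t(u)=\sup_{\theta\ge0}\{\theta u-\Lambda(t,\theta)\}$.

\begin{lemma}\label{lemSaddle}
There are $t_u\sim\tau_*u$ and $c_0>0$ such that, with $J_u=\{t:|t-t_u|\le\sqrt{v(u)}\log u\}$, the following holds.
\begin{enumerate}[(i)]
\item $I(u)=I_{t_u}(u)\sim n_u/(2-2H)$.
\item Whenever $t/u\to\tau_*$, the supremum in $I_t(u)$ is attained at a point $\vartheta_t=\vartheta_t(u)\sim\theta_u$, and
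\[
\partial_\theta^2\Lambda(t,\vartheta_t)\sim c_0v(u),\qquad\partial_t^2I_t(u)\sim\frac{\omega^2}{c_0v(u)} .
\]
For $s,t\in J_u$ the function $\vartheta_tf_s$ takes its values in $\mathcal K_0$, and $|\partial_s\Lambda(s,\vartheta_t)|\le C\log u/\sqrt{v(u)}$.
\item For every $t\ge0$ outside $J_u$ there is $0<\vartheta\le C(u+t)/v(u+t)$ such that $\vartheta f_t$ takes its values in $\mathcal K_0$ and
\[
\vartheta u-\Lambda(t,\vartheta)\ge I(u)+c\log^2(u+t).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $f_t(s)=\int_0^tk(s-x)\,\dd x$ and $f_t(t+r)=\int_0^tk(r+x)\,\dd x$. As long as $\theta f_x$ is admissible for all $x\le t$, Fubini's theorem gives
\begin{align}
\partial_t\Lambda(t,\theta)&=\theta\int\psi'(\theta f_t(t+r))\,k(r)\,\dd r-\mu\theta,\label{d1}\\
\partial_t^2\Lambda(t,\theta)&=\theta^2\int\psi''(\theta f_t(t+r))\,k(t+r)k(r)\,\dd r .\nonumber
\end{align}
The second derivative is continuous for large $t$.

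Under (S), $f_t(t+r)\to\overline K(r)$ and $\overline K'=-k$. Hence $\partial_t\Lambda(t,\theta)$ is bounded and tends to $\Psi(\theta)$, while $|\partial_t^2\Lambda|\le C\bar R(t)=o(1/t)$. Under (L), $\theta_u\sup_{t\le Cu}\|f_t\|_\infty\le C\sqrt{u/v(u)}\to0$. For $t\asymp u$ and $\theta\asymp\theta_u$, Lemma~\ref{lemK}(i) then shows that $\Lambda+\mu\theta t$ and its first two $t$-derivatives are asymptotically equivalent to those of $\theta^2v(t)/2$.

It follows that $\lambda_u(\tau,y)=\Lambda(\tau u,y\theta_u)/n_u$ converges near $(\tau_*,1)$, uniformly and with two $\tau$-derivatives, to
\[
\lambda(\tau,y)=\frac{\tau\Psi(\kappa y)}\kappa\quad\text{under (S)},\qquad
\lambda(\tau,y)=\frac{y^2(\tau/\tau_*)^{2H}}{2(1-H)}-\mu\tau y\quad\text{under (L)}.
\]
The same estimates hold for complex $y$ near $1$. By Cauchy's formula the convergence therefore holds in $C^2$. At $(\tau_*,1)$ direct computation gives, in both cases,
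\[
\partial_y\lambda=1,\quad\partial_\tau\lambda=0,\quad\partial_y^2\lambda>0,\quad(\partial_\tau\partial_y\lambda)^2-\partial_\tau^2\lambda\,\partial_y^2\lambda=\omega^2,\quad1-\lambda=i_*:=\frac1{2-2H}.
\]

Choose $\eta>0$ small. For $|\tau-\tau_*|\le\eta$ the equation $\partial_y\lambda_u=1$ has a solution $y_u(\tau)$ near $1$, and $y_u$ converges in $C^1$ to a function with value $1$ at $\tau_*$. By concavity, $\vartheta_{\tau u}=y_u(\tau)\theta_u$. The function $i_u(\tau)=I_{\tau u}(u)/n_u$ satisfies
\[
i_u'=-\partial_\tau\lambda_u,\qquad i_u''=\frac{(\partial_\tau\partial_y\lambda_u)^2-\partial_\tau^2\lambda_u\,\partial_y^2\lambda_u}{\partial_y^2\lambda_u}\ge c .
\]
So $i_u$ has a unique minimiser $\tau_u\to\tau_*$ on this interval, and $i_u(\tau_u)\to i_*$. Put $t_u=\tau_uu$. Undoing the scaling gives the asymptotic relations in (ii). The function $\partial_\tau\lambda_u$ vanishes at $(\tau_u,y_u(\tau_u))$, and both $\partial_\tau\lambda_u$ and $y_u$ are uniformly Lipschitz. Hence $|\partial_s\Lambda(s,\vartheta_t)|\le C\theta_u\sqrt{v(u)}\log u/u$ for $s,t\in J_u$, and \eqref{sc} completes the proof of (ii).

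It remains to prove (iii) with $I_{t_u}(u)$ in place of $I(u)$, since this also yields (i). For $|t/u-\tau_*|\le\eta$ take $\vartheta=\vartheta_t$ and use $\partial_t^2I_t(u)\ge c/v(u)$. Now let $|t/u-\tau_*|>\eta$.

Under (S), $\Lambda(t,\theta)=t\Psi(\theta)+o(u+t)$ uniformly in $t\ge0$. Since $\tau_*\Psi'(\kappa)=1$, there are $\theta_-<\kappa<\theta_+$, close to $\kappa$, with $\theta_\pm-(\tau_*\mp\eta)\Psi(\theta_\pm)>\kappa$. Note that $\Psi(\theta_-)<0<\Psi(\theta_+)$. Take $\vartheta=\theta_+$ for $t<\tau_*u$ and $\vartheta=\theta_-$ otherwise. Then $\vartheta u-\Lambda(t,\vartheta)\ge\kappa u+c(u+t)$.

Under (L), for $t\le\eta'u$ take $\vartheta=(i_*+2)\theta_u$. If $\eta'$ is small, then $\Lambda(t,\vartheta)\le C\vartheta^2v(t)\le n_u$, so that $\vartheta u-\Lambda(t,\vartheta)\ge(i_*+1)n_u$. For $t>\eta'u$ take $\vartheta=(u+\mu t)/v(t)$. Then $\vartheta\|f_t\|_\infty\to0$, and
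\[
\vartheta u-\Lambda(t,\vartheta)\sim\frac{(u+\mu t)^2}{2v(t)}
\]
uniformly in $t$. The function $(1+\mu\tau)^2\tau^{-2H}$ has its unique minimum at $\tau_*$. By uniform convergence on compact sets and Potter's bounds, the right-hand side is at least $(1+c)i_*n_u$. It is also at least $c(u+t)^{1-H}$. Together these two bounds give (iii).
\end{proof}

We shall use the following standard chaining bound twice.

\begin{lemma}\label{lemChain}
Let $Y$ be a continuous process on an interval of length at most $\ell$, and let $o$ be its oscillation. Suppose that, under a finite measure $\sQ$,
\[
\sQ\big[\exp\{\pm\varepsilon_1(Y_r-Y_{r'})/|r-r'|^\gamma\}\big]\le C_1\qquad\text{for all }r\ne r' .
\]
If $q>0$ and $2q\ell^\gamma\le\varepsilon_1(1-2^{-\gamma})$, then $\sQ[e^{qo}]\le C_\gamma C_1$, where $C_\gamma$ depends only on $\gamma$.
\end{lemma}

\begin{proof}
We have $o\le2\sum_{n\ge0}D_n$, where $D_n$ is the largest of the $2^n$ absolute dyadic increments of order $n$. With $p_n=(1-2^{-\gamma})2^{-n\gamma}$, H\"older's inequality gives
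\[
\sQ[e^{qo}]\le\prod_{n\ge0}\sQ[e^{2qD_n/p_n}]^{p_n}\le\prod_{n\ge0}(2^{n+1}C_1)^{p_n}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lemLoc}
For every $n>0$,
\[
\PP\big(A_t>u-3\log(u+t)\text{ for some }t\ge0,\ t\notin J_u\big)=o\big(u^{-n}e^{-I(u)}\big).
\]
\end{lemma}

\begin{proof}
Let $\ell\le1$, and consider an interval $[i\ell,(i+1)\ell]$ which contains a point $t\notin J_u$. Take $\vartheta$ from Lemma~\ref{lemSaddle}(iii) and put $g=\vartheta f_t$. For $r,r'$ in the interval put $h=\pm\varepsilon_1(f_r-f_{r'})/|r-r'|^\gamma$. For small $\varepsilon_1$, Lemma~\ref{lemK} with $T=u+t$ gives
\[
\|h\|_\infty\le\varepsilon_0,\qquad\int h^2\le C,\qquad\int|gh|\le C .
\]
Since $\vartheta\le C$, we can fix $\ell$ so small that, by \eqref{tilt} and Lemma~\ref{lemChain}, the oscillation $o$ of $A$ on the interval satisfies $\E^g(e^{\vartheta o})\le C$. By Markov's inequality the interval contributes at most
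\[
C(u+t)^Ce^{-\vartheta u+\Lambda(t,\vartheta)}\,\E^g(e^{\vartheta o})\le C(u+t)^Ce^{-I(u)-c\log^2(u+t)}
\]
to the probability. Summation over $i$ proves the lemma.
\end{proof}

We come to the local limit theorem. For admissible $g$, let $a_g$ and $\Sigma_g^2$ be the mean and the variance of $\theta_uA_t$ under $\PP^g$. For $t\in J_u$ we have $\Sigma_g^2=\theta_u^2\int\psi''(g)f_t^2\asymp n_u\to\infty$.

\begin{lemma}\label{lemLLT}
Fix $w>0$. Uniformly in $t\in J_u$, in admissible $g$ and in $x\in\R$,
\[
\sqrt{2\pi}\,\Sigma_g\,\PP^g\big(x\le\theta_uA_t-a_g<x+w\big)=w\,e^{-x^2/(2\Sigma_g^2)}+o(1).
\]
\end{lemma}

\begin{proof}
Let $\phi$ be the characteristic function of $\theta_uA_t-a_g$ under $\PP^g$. It is enough to show that, for every $\zeta_1>0$ and uniformly in $t$ and $g$,
\begin{equation}\label{fourier}
\Sigma_g\int_{-\zeta_1}^{\zeta_1}\big|\phi(\zeta)-e^{-\Sigma_g^2\zeta^2/2}\big|\,\dd\zeta\to0 .
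\end{equation}
Indeed, Fourier inversion then gives the assertion with the indicator of $[0,w)$ replaced by any continuous integrable function whose Fourier transform has compact support. The indicator lies between two such functions whose integrals are arbitrarily close.

Since $\psi'''$ is bounded on $\mathcal K+i\R$,
\[
\log\phi(\zeta)=-\tfrac12\Sigma_g^2\zeta^2\big(1+O(|\zeta|\,\theta_u\|f_t\|_\infty)\big).
\]
Under (L) we have $\theta_u\|f_t\|_\infty\to0$, and \eqref{fourier} follows by dominated convergence. Under (S) the same argument covers $|\zeta|\le\zeta_0$ for a small $\zeta_0>0$. It remains to show that the integral of $|\phi|$ over $\zeta_0\le|\zeta|\le\zeta_1$ is $o(t^{-1/2})$.

Let $\varsigma_0^2$ and $\nu$ be the Gaussian variance and the L\'evy measure of $Z$. Then
\[
|\phi(\zeta)|\le\exp\Big\{-\int q(\kappa\zeta f_t(s))\,\dd s\Big\},\qquad q(z)=\frac{\varsigma_0^2z^2}2+\int(1-\cos zx)\,e^{-C|x|}\,\nu(\dd x).
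\]
On $[t/3,2t/3]$ we have $f_t\to b$ uniformly. If the first alternative in (S)(c) holds, then $q$ is continuous and positive away from $0$, and $|\phi(\zeta)|\le e^{-ct}$.

Otherwise $\nu$ has an atom $x_0\neq0$, and the second alternative holds. By Jensen's inequality,
\[
\exp\Big\{-\int_{t/3}^{2t/3}q(\kappa\zeta f_t(s))\,\dd s\Big\}\le\frac3t\int_{t/3}^{2t/3}e^{-ct(1-\cos(\kappa\zeta x_0f_t(s)))}\,\dd s,
\]
and the integral of the right-hand side over $|\zeta|\le\zeta_1$ is $O(t^{-1/2})$. The bound on $|\phi|$ is invariant under reflection, so we may assume that $k$ vanishes on $(-\infty,0)$. For $r\ge r_0$ with $r_0$ large, $f_t(t+r)$ is uniformly small and tends to $\overline K(r)$. Since $q(z)\ge cz^2$ near $0$, Fatou's lemma gives
\[
\inf_{\zeta_0\le|\zeta|\le\zeta_1}\int_{t+r_0}^\infty q(\kappa\zeta f_t(s))\,\dd s\ge c\int_{r_0}^\infty f_t(t+r)^2\,\dd r\to\infty .
\]
This supplies the missing factor $o(1)$.
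\end{proof}

Now fix $t\in J_u$. Put $\vartheta=\vartheta_t$, $\rho=\vartheta/\theta_u$ and $g=\vartheta f_t$. Then $\E^g(A_t)=u$, and $\rho\to1$ uniformly in $t$. We introduce the rescaled height and the rescaled path around $t$,
\[
\xi=\theta_u(A_t-u),\qquad B(r)=\theta_u(A_{t+\Delta_ur}-A_t),\quad r\in\mathcal R:=(J_u-t)/\Delta_u,
\]
and for integers $j$ the finite measures
\[
\sQ_j[\,\cdot\,]=\sqrt{2\pi}\,\Sigma_g\,\E^g(\,\cdot\,;\ j\le\xi<j+1).
\]
If $g+h$ is admissible, Lemma~\ref{lemLLT} for the tilt $g+h$ gives the key estimate
\begin{equation}\label{key}
\sQ_j\big[e^{\int h\,\dd Z}\big]=\E^g\big(e^{\int h\,\dd Z}\big)\,\sqrt{2\pi}\,\Sigma_g\,\PP^{g+h}(j\le\xi<j+1)\le C\,\E^g\big(e^{\int h\,\dd Z}\big),
\end{equation}
with $C$ independent of $j$. Let $B^*=\kappa A^*$ under (S), and $B^*(r)=\sqrt2B_H(r)-|r|^{2H}$ under (L).

\begin{lemma}\label{lemLocal}
\begin{enumerate}[(i)]
\item There are $\ell,c_*>0$ with the following property. Split $\mathcal R$ into intervals $\mathcal R_i$ with lengths in $[\ell/2,\ell]$, choose $r_i\in\mathcal R_i$ with $r_0=0$, and let $o_i$ be the oscillation of $B$ on $\mathcal R_i$. Then
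\[
Y=\sum_i\exp\Big\{c_*|r_i|+\frac\rho4B(r_i)+2o_i\Big\}
\]
satisfies $\sQ_j[Y]\le C$ for all $j$ and all $t\in J_u$.
\item Fix $j$ and $y\in\R$, and let $t=t_u+y\sqrt{v(u)}$. Then the law of $(\xi,B)$ under $\sQ_j$ converges weakly, with respect to locally uniform convergence of paths, to the product of Lebesgue measure on $[j,j+1]$ and the law of $B^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $r,r'\in\mathcal R$ write $s=t+\Delta_ur$ and $s'=t+\Delta_ur'$. By Lemma~\ref{lemSaddle}(ii) and \eqref{sc},
\begin{equation}\label{flat}
|\Lambda(s,\vartheta)-\Lambda(s',\vartheta)|\le\epsilon_u|r-r'|\qquad\text{with }\epsilon_u\to0 .
\end{equation}
Put $H'=(1+H)/2\in(H,1)$. Lemma~\ref{lemK}, Potter's bounds and \eqref{sc} give
\begin{equation}\label{norms}
cx\le\theta_u^2v(\Delta_ux)\le Cx^{2H'}\quad(x\ge1),\qquad
\theta_u\big(\|f_{\Delta_ux}\|_\infty+\|f_{\Delta_ux}\|_2\big)\le Cx^\gamma\quad(0\le x\le1).
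\end{equation}
For the last bound we use $\theta_u\Delta_u^\gamma\le C$ if $\Delta_ux\le1$, and $\theta_u^2v(\Delta_ux)\le Cx$ otherwise.

By strong convexity of $\psi$ on $\mathcal K$, followed by \eqref{flat} and \eqref{norms},
\begin{align}
\log\E^g\big(e^{\rho B(r)/2}\big)&=\int\Big[\psi\Big(\frac{\vartheta f_s+\vartheta f_t}2\Big)-\psi(\vartheta f_t)\Big]-\frac{\mu\vartheta(s-t)}2\nonumber\\
&\le\frac{\Lambda(s,\vartheta)-\Lambda(t,\vartheta)}2-c\,\vartheta^2v(\Delta_u|r|)\le C-c|r| .\label{drift}
\end{align}
The mean of $B$ is given by
\begin{equation}\label{mean}
\rho\,\E^g(B(r))=\Lambda(s,\vartheta)-\Lambda(t,\vartheta)-\mathcal E(s),\qquad
\mathcal E(s)=\int\big[\psi(\vartheta f_s)-\psi(g)-\psi'(g)(\vartheta f_s-g)\big].
\end{equation}
Since $\psi'$ is Lipschitz on $\mathcal K$,
\[
|\mathcal E(s)-\mathcal E(s')|\le C\vartheta^2\|f_s-f_{s'}\|_2\big(\|f_s-f_t\|_2+\|f_{s'}-f_t\|_2\big).
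\]
For $|r-r'|\le1$ it follows that $|\E^g(B(r)-B(r'))|\le C|r-r'|^\gamma(1+|r|)^{H'}$. For small $\varepsilon_1$, relations \eqref{tilt}, \eqref{key} and \eqref{norms} now give
\begin{equation}\label{holder}
\sQ_j\big[\exp\{\pm\varepsilon_1(B(r)-B(r'))/|r-r'|^\gamma\}\big]\le\exp\{C(1+|r|)^{H'}\}.
\end{equation}
By Lemma~\ref{lemChain} we can fix $\ell\le1$ such that $\sQ_j[e^{4o_i}]\le\exp\{C(1+|r_i|)^{H'}\}$. By \eqref{key} and \eqref{drift}, $\sQ_j[e^{\rho B(r_i)/2}]\le Ce^{-c|r_i|}$. Since $H'<1$, the Cauchy--Schwarz inequality yields $\sQ_j[e^{\rho B(r_i)/4+2o_i}]\le Ce^{-2c_*|r_i|}$ for some $c_*>0$. This proves (i).

(ii) By \eqref{sc}, $\mathcal R$ eventually contains every compact set. Tightness follows from \eqref{holder} and $B(0)=0$. Fix points $x_1,\dots,x_n$ and small real numbers $z_1,\dots,z_n$. Up to a deterministic term, $\sum z_iB(x_i)$ equals $\int h\,\dd Z$ with $h=\theta_u\sum z_if_{\Delta_ux_i}(\cdot-t)$, and $g+h$ is admissible. We first show that
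\begin{equation}\label{fidi}
\E^g\big(e^{\sum z_iB(x_i)}\big)\to\E\big(e^{\sum z_iB^*(x_i)}\big).
\end{equation}

Under (S), $h(t+\cdot)$ is a fixed integrable function, and $g(t+\cdot)\to\kappa\overline K$ pointwise. So \eqref{fidi} follows from \eqref{tilt}, \eqref{Zstar} and dominated convergence.

Under (L), $\|g\|_\infty$ and $\|h\|_\infty$ tend to $0$. Hence the logarithm of the left-hand side is $\sum z_i\E^g(B(x_i))+\frac12\varsigma^2(1+o(1))\int h^2$. For fixed $r$ we have $\theta_u^2v(\Delta_u|r|)\to2|r|^{2H}$. By polarisation, $\varsigma^2\int h^2\to\var(\sum z_iB^*(x_i))$. In the same way $\mathcal E(s)\to|r|^{2H}$, so that $\E^g(B(r))\to-|r|^{2H}$ by \eqref{flat} and \eqref{mean}. This proves \eqref{fidi}.

The additional tilt $h$ hardly affects the law of $\xi$. Indeed, Lemma~\ref{lemK}(iii) and \eqref{sc} give $\int|hf_t|\le C\Delta_u=o(\sqrt{v(u)})$. Therefore
\[
|a_{g+h}-a_g|\le C\theta_u\int|hf_t|=o(\Sigma_g),\qquad
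|\Sigma_{g+h}^2-\Sigma_g^2|\le C\theta_u^2\|f_t\|_\infty\int|hf_t|=o(\Sigma_g^2).
\]
By Lemma~\ref{lemLLT}, $\sqrt{2\pi}\,\Sigma_g\PP^{g+h}(x\le\xi<x+w)\to w$ for fixed $x$ and $w$. For $[x,x+w)\subset[j,j+1)$ we conclude that
\[
\sQ_j\big[e^{\sum z_iB(x_i)};\ x\le\xi<x+w\big]\to w\,\E\big(e^{\sum z_iB^*(x_i)}\big).
\]
Convergence of moment generating functions near the origin identifies the finite-dimensional limits.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thmS} and \ref{thmL}]
Let $\Phi$ be either $\sup_{s\in J_u}A_s$ or $\log\int_{J_u}e^{A_s}\dd s$, and let $\delta_u\to0$. For $t\in J_u$ put $W=\int_{\mathcal R}e^{B(r)}\dd r$ and $U=\theta_u(\Phi-A_t)$. In the two cases,
\[
U=\sup_{\mathcal R}B\qquad\text{and}\qquad U=\theta_u\log\Big(\Delta_u\int_{\mathcal R}e^{B(r)/\theta_u}\dd r\Big).
\]
The weights $1/(\Delta_uW)=e^{\theta_uA_t}/\int_{J_u}e^{\theta_uA_s}\dd s$ integrate to one over $t\in J_u$. Moreover, $\dd\PP/\dd\PP^g=e^{-I_t(u)-\rho\xi}$. This gives the exact identity
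\begin{equation}\label{SY}
\PP(\Phi>u+\delta_u)=\int_{J_u}\frac{e^{-I_t(u)}}{\sqrt{2\pi}\,\Sigma_g\Delta_u}\sum_{j\in\mathbb Z}\sQ_j[\Xi]\,\dd t,\qquad
\Xi=\frac{e^{-\rho\xi}}W\,\mathbf 1_{\{\xi+U>\theta_u\delta_u\}} .
\end{equation}

\emph{Step 1: domination.} Both $\theta_u$ and $\theta_u\log\Delta_u$ are bounded by \eqref{sc}. For either choice of $\Phi$ it follows that
\[
U\le C+\max_i\Big(\sup_{\mathcal R_i}B+\frac{c_*}2|r_i|\Big).
\]
For every $i$ we have $W\ge\frac\ell2\exp\{\sup_{\mathcal R_i}B-o_i\}$. We use this for the maximising index and for $i=0$, and obtain
\[
e^{(1+\rho/4)U}/W\le CY\qquad\text{and}\qquad1/W\le Ce^{o_0}\le C\sqrt Y .
\]
Suppose that $j\le\xi<j+1$ and $\Xi>0$. Then $U>-j-2$. For $j<0$ the first bound gives $\Xi\le Ce^{(1-3\rho/4)j}Y$. For every $j$ the second gives $\Xi\le Ce^{-\rho j}\sqrt Y$. Since $Y\ge1$ and $\rho\to1$, Lemma~\ref{lemLocal}(i) implies
\begin{equation}\label{dom}
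\sQ_j[\Xi]\le Ce^{-|j|/8},\qquad\sQ_j[\Xi^2]\le Ce^{3|j|},
\end{equation}
uniformly in $t\in J_u$.

\emph{Step 2: convergence.} Let $t=t_u+y\sqrt{v(u)}$ with $y$ fixed. The definition of $Y$ shows that $B(r)\le C(1+\log Y)-c|r|$ on $\mathcal R$, and $Y$ is tight under $\sQ_j$. Along locally uniformly convergent paths with a common bound of this form, $W$ and $U$ converge. By Lemma~\ref{lemLocal}(ii), $(\xi,W,U)$ therefore converges in law under $\sQ_j$. In the limit the first coordinate is uniform and independent of the other two, which are
\[
W^*=\int_\R e^{B^*(r)}\dd r<\infty\qquad\text{and}\qquad U^*=\sup_\R B^* .
\]
There is one exception: for the exponential functional under (S) we get $U^*=\kappa\log\int_\R e^{B^*(r)/\kappa}\dd r$. For the exponential functional under (L) we have used that $\theta_u\to0$ and $\theta_u\log\Delta_u\to0$.

The event $\{\xi+U^*=0\}$ is null in the limit. Together with \eqref{dom} this gives
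\[
\sum_j\sQ_j[\Xi]\to\int_\R e^{-x}\,\E\Big(\frac{\mathbf 1_{\{x+U^*>0\}}}{W^*}\Big)\dd x=\E\Big(\frac{e^{U^*}}{W^*}\Big)=:\mathcal C\in(0,\infty).
\]

\emph{Step 3: integration over $t$.} By Lemma~\ref{lemSaddle}, uniformly on $J_u$,
\[
\Sigma_g\sim\theta_u\sqrt{c_0v(u)},\qquad I_t(u)-I(u)=(1+o(1))\frac{\omega^2y^2}{2c_0}.
\]
Dominated convergence in \eqref{SY} yields
\begin{equation}\label{window}
\PP(\Phi>u+\delta_u)\sim\frac{\mathcal C\,e^{-I(u)}}{\sqrt{2\pi c_0}\,\theta_u\Delta_u}\int_\R e^{-\omega^2y^2/(2c_0)}\dd y=\frac{\mathcal C}{\omega\,\theta_u\Delta_u}\,e^{-I(u)} .
\end{equation}

Since $\theta_u\Delta_u\le u$, the event in Lemma~\ref{lemLoc} is negligible compared with \eqref{window}. Outside that event we have $A_t<u$ for $t\notin J_u$, and $\int_{[0,\infty)\setminus J_u}e^{A_t}\dd t\le e^u/u^2$. The assertions for $M$ now follow from \eqref{window} with $\delta_u=0$. Those for $V$ follow by taking $\delta_u=0$ for the lower bound and $\delta_u=\log(1-u^{-2})$ for the upper bound. The order of $I(u)$ was found in Lemma~\ref{lemSaddle}(i).
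\end{proof}

\begin{proof}[Proof of Corollary \ref{corPareto}]
By Theorem~\ref{thmS} all assertions concern $I$ only, so we may assume that $k$ vanishes on $(-\infty,0)$.

(i) For every real $y$,
\[
I(u+y)\le I_{t_u}(u+y)\le I(u)+y\,\vartheta_{t_u}(u+y)=I(u)+\kappa y+o(1).
\]
Applying this also to $-y$ gives $I(u+y)-I(u)\to\kappa y$.

(ii) Since $\partial_y\lambda_u(\tau,1)\to m\tau$, there is $t_u'\sim\tau_*u$ with $\vartheta_{t'_u}(u)=\kappa$. Hence
\begin{equation}\label{sandwich}
-\Lambda(t_u,\kappa)\le I(u)-\kappa u\le-\Lambda(t_u',\kappa).
\end{equation}
By \eqref{d1} and $\Psi(\kappa)=0$ we have $|\partial_t\Lambda(t,\kappa)|\le C\int_t^\infty|k|$. If $k$ has a finite first moment, this bound is integrable. Then $\Lambda(t,\kappa)$ converges, and so does $I(u)-\kappa u$.

(iii) For $k\ge0$ we have $0\le f_t\le b$ and $\int f_t=bt$. Since $\psi(b\kappa)=\mu\kappa$ and $c\le\psi''\le C$,
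\[
-\Lambda(t,\kappa)=\int\Big[\frac{f_t}b\,\psi(b\kappa)-\psi(\kappa f_t)\Big]\asymp\int f_t(b-f_t)=\iint\min(|x-y|,t)\,k(x)k(y)\,\dd x\,\dd y .
\]
Let $D(t)=\int\min(x,t)k(x)\,\dd x$, and choose $y_0$ with $\int_0^{y_0}k=b/2$. The double integral lies between $\frac b2(D(t)-by_0)$ and $2bD(t)$. The function $D$ is concave and increases from $0$ to $\infty$. So \eqref{sandwich} gives $I(u)-\kappa u\asymp D(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmMvN}]
Since $f_t(ts)=t^df_1(s)$, we have $v(t)=v(1)t^{2H}$ and $\Lambda(t,\theta)=t\,\mathcal G(\theta t^d)-\mu\theta t$. Put $y(\tau)=(1+\mu\tau)\tau^{-1-d}$ and $z=u^{-d}$. Then $I_{\tau u}(u)=u\tau\,\mathcal G^*(zy(\tau))$. By Lemma~\ref{lemSaddle}, $I(u)/u$ equals the left-hand side of \eqref{ctilde}.

The function $\mathcal G$ is analytic near $0$, with derivatives $g_j=\psi^{(j)}(0)\int f_1^j$ for $j\ge2$, and $g_2=v(1)>0$. So $z^{-2}\tau\,\mathcal G^*(zy(\tau))$ is analytic near $(\tau,z)=(\tau_*,0)$. At $z=0$ it equals $(1+\mu\tau)^2/(2g_2\tau^{2H})$, which has a non-degenerate minimum $\tilde c_2$ at $\tau_*$. The analytic implicit function theorem gives \eqref{ctilde}.

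Moreover, $\theta_u$ is a constant multiple of $u^{-2d}$, and $\Delta_u$ is a constant multiple of $\theta_u^{-1/H}$. Both constants depend only on $d$, $\mu$ and $v(1)$. Theorem~\ref{thmL} now gives (i).

For (ii), note that $f_1\ge0$ and that a non-Gaussian L\'evy process has a positive fourth cumulant. Hence $g_n\ne0$, and
\[
\mathcal G^*(y)=\frac{y^2}{2g_2}-\frac{g_ny^n}{n!\,g_2^n}+O(y^{n+1}).
\]
The first non-zero coefficient after $\tilde c_2$ is therefore $\tilde c_n=-\tau_*g_n\,y(\tau_*)^n/(n!\,g_2^n)$. For Brownian noise only $\tilde c_2$ is non-zero. By Theorem~\ref{thmL} the ratio equals $(1+o(1))\exp\{-(1+o(1))\,\tilde c_nu^{1-nd}\}$.
\end{proof}

\subsection*{Proofs of Section \ref{s3}}

\begin{proof}[Proof of Theorem \ref{thmFICO}]
Here $\overline K(s)=\alpha_1(a+s)^{-\delta}$ for $s\ge0$, which is not square integrable. So Condition (S) holds, and by Theorem~\ref{thmS} it remains to expand $I$. We have
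\[
\Lambda(t,\theta)=\int_0^t\psi\big(b\theta-\theta\overline K(s)\big)\,\dd s+\int_0^\infty\psi\big(\theta(\overline K(r)-\overline K(t+r))\big)\,\dd r-\mu\theta t .
\]
Expand $\psi$ to order $N=\lfloor1/\delta\rfloor$, around $b\theta$ in the first integral and around $0$ in the second. Both remainders are bounded by $C\overline K^{N+1}$, which is integrable. Their integrals therefore converge as $t\to\infty$, uniformly for $\theta$ near $\kappa$, to continuous functions of $\theta$.

The terms of order $j\ge1$ involve
\[
\int_0^t(a+s)^{-j\delta}\dd s\qquad\text{and}\qquad t^{1-j\delta}\int_{a/t}^\infty\big(y^{-\delta}-(1+y)^{-\delta}\big)^j\dd y .
\]
For $j\delta<1$ these equal, up to a constant and $o(1)$,
\[
\frac{t^{1-j\delta}}{1-j\delta}\qquad\text{and}\qquad t^{1-j\delta}\int_0^\infty\big(y^{-\delta}-(1+y)^{-\delta}\big)^j\dd y .
\]
In the second case the difference is $\int_0^a(x^{-\delta}-(x+t)^{-\delta})^j\dd x$, which converges. For $j\delta=1$ both equal $\log t$ up to a constant and $o(1)$, because the second integrand is $y^{-1}+O(y^{\delta-1})$ near $0$. Hence, with a continuous function $\chi$ and uniformly for $\theta$ near $\kappa$,
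\begin{equation}\label{expL}
\Lambda(t,\theta)=t\Psi(\theta)+\sum_{1\le j<1/\delta}\Psi_j(\theta)\,t^{1-j\delta}+\Psi_*(\theta)\log t+\chi(\theta)+o(1).
\end{equation}

Consider the analytic function
\[
F(\tau,\theta;z,z')=\theta-\tau\Psi(\theta)-\sum_{1\le j<1/\delta}\Psi_j(\theta)\,\tau^{1-j\delta}z^j-\Psi_*(\theta)z' .
\]
At $z=z'=0$ it has the critical point $(1/m,\kappa)$, with Hessian determinant $-m^2$. For small $(z,z')$ there is thus a unique critical point nearby, and the critical value $\mathfrak c(z,z')$ is analytic. At the origin,
\[
\mathfrak c=\kappa,\qquad\partial_z\mathfrak c=-\Psi_1(\kappa)\,m^{\delta-1}=c_1,\qquad\partial_{z'}\mathfrak c=-\Psi_*(\kappa).
\]

Take a small rectangle around $(1/m,\kappa)$ whose $\tau$-side is small compared with its $\theta$-side. As in the proof of Lemma~\ref{lemSaddle}, $\min_\tau\max_\theta F$ over the rectangle equals $\mathfrak c(z,z')$ for small $(z,z')$. Likewise, $\min_\tau\max_\theta\{\theta u-\Lambda(\tau u,\theta)\}$ equals $I(u)$ for large $u$. By \eqref{expL},
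\[
\theta u-\Lambda(\tau u,\theta)=uF(\tau,\theta;u^{-\delta},u^{-1}\log u)-\Psi_*(\theta)\log\tau-\chi(\theta)+o(1).
\]
The oscillation of $\Psi_*(\theta)\log\tau+\chi(\theta)$ tends to zero as the rectangle shrinks. Therefore $I(u)-u\,\mathfrak c(u^{-\delta},u^{-1}\log u)$ converges. A Taylor expansion of $\mathfrak c$ gives
\[
I(u)=\kappa u+\sum_{1\le j<1/\delta}c_ju^{1-j\delta}-\Psi_*(\kappa)\log u+\text{const}+o(1).
\]
We insert $u=\log x-\log(\alpha_0\beta_1)$. The shift affects only the constant.

Finally, $\psi'(b\kappa)>0$, so $c_1>0$. For $N\ge2$ we have $\psi^{(N)}(b\kappa)>\psi^{(N)}(0)>0$, so $\Psi_*(\kappa)\ne0$ when $1/\delta$ is an integer.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propLong}]
With $k(t)=\alpha_1t_+^{d-1}/\Gamma(d)$ we have
\[
X_{h-t}-X_h=\int f_t(h-s)\,\dd Z_s-\beta_1t .
\]
So $\sigma^2_h$ is a fixed functional of the shifted noise and has the law of $\alpha_0\beta_1V$. Finiteness and the tail follow from Theorem~\ref{thmMvN}, since a constant shift of $u$ does not change \eqref{MvNtail} asymptotically. The tail, together with Jensen's bound $\log V\ge\int_0^1A_t\,\dd t$, shows that $\log\sigma_0^2$ has all moments.

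For the covariance we use the identity of \citet{LP}. Let $F$ and $F'$ be square integrable functionals of the Poisson jump measure of $S$, and let $\nu_S$ be the L\'evy measure of $S$. Let $D_{s,x}F$ be the change of $F$ when a jump of size $x$ is added at time $s$, and let $\E_s$ denote conditional expectation given the jumps before $s$. Then
\begin{equation}\label{covid}
\cov(F,F')=\iint\E\big(\E_s(D_{s,x}F)\,\E_s(D_{s,x}F')\big)\,\nu_S(\dd x)\,\dd s .
\end{equation}
In particular, functionals with non-negative differences are non-negatively correlated.

Let $\pi_h$ be the probability measure on $(0,\infty)$ with density proportional to $t\mapsto e^{X_{h-t}-X_h}$, and put $p_h=\pi_h([1,\infty))$. Adding a jump multiplies this unnormalised density by $e^{xf_t(h-s)}$, which is non-decreasing in $t$. Hence $D_{s,x}p_h\ge0$, and by Jensen's inequality
\[
D_{s,x}\log\sigma_h^2=\log\int_0^\infty e^{xf_t(h-s)}\,\pi_h(\dd t)\ge x\,f_1(h-s)\,p_h .
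\]
The conditional expectations $\E_s(p_0)$ and $\E_s(p_h)$ also have non-negative differences. Thus $\E(\E_s(p_0)\,\E_s(p_h))\ge(\E(p_0))^2>0$. Now \eqref{covid} gives
\[
\cov(\log\sigma_0^2,\log\sigma_h^2)\ge(\E(p_0))^2\,\varsigma^2\int f_1(s)f_1(s+h)\,\dd s .
\]
The last integral equals $\int_0^1\int_0^1R(h+x-x')\,\dd x\,\dd x'$. By the proof of Lemma~\ref{lemK}, this is asymptotically equivalent to a positive multiple of $h^{2d-1}$.
\end{proof}

\end{document}
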